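\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=blue]{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\id}{\mathrm{id}}

\title{Matching beyond half the mixing time:\\ Limits of anonymization under Markovian error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long the vertex labels of a graph survive Markovian noise that resamples vertex pairs with a fixed edge probability $p$.
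Li, Levin, Zhao and Lyzinski showed that their edgelighter walk anonymizes an Erd\H{o}s--R\'enyi graph in time of the same order as its mixing time $t_m$.
We first prove a bound that no choice of walk avoids: if the lighter follows any irreducible Markov chain on the vertices, then from any initial graph no estimator recovers a positive fraction of the labels after time $(1/2+\epsilon)t_m$.
We then construct a reversible noise process that passes this barrier.
Each step resamples all pairs inside a random group of about $k=n^\gamma$ vertices.
For an $\ER(n,p)$ initial graph and fixed $\gamma\in(1/2,1)$, graph matching fails at time $(1/2+o(1))t_m$, yet an exhaustive search recovers all but $o(n)$ labels until time $(\gamma+o(1))t_m$.
Recovery has a sharp all-or-nothing threshold at edge correlation $2\log k\log(n/k)/(kh)$, where $h$ is the entropy of a $\Bern(p)$ variable.
This is polynomially smaller than the threshold $\sqrt{\log n/n}$ for independent noise.
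\end{abstract}

\section{Introduction}

A common way to anonymize a network is to perturb its edges and then discard the vertex labels.
Graph matching measures whether this has worked, by trying to realign the perturbed network with the original.
When edges are perturbed independently, the answer is well understood \cite{cullina,lyzinski,wu}.
For Erd\H{o}s--R\'enyi graphs of constant density, the alignment can be recovered down to an edge correlation of order $\sqrt{\log n/n}$.
Minimizing the number of edge disagreements is then maximum likelihood estimation \cite{arroyo,wu}.

Li, Levin, Zhao and Lyzinski \cite{li} proposed a dependent error model, the edgelighter walk, in which a random walker resamples each vertex pair that it crosses.
They compared the time at which graph matching fails with the mixing time of the noise.
Both are $\Theta(n^2\log n)$ for Erd\H{o}s--R\'enyi graphs, while in a block model a small community can be anonymized much earlier.
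For the Erd\H{o}s--R\'enyi case they conjectured that the transition again lies at correlation of order $\sqrt{\log n/n}$.

Here we ask how \emph{late} anonymization can come relative to mixing.
For a lighter that is a Markov chain on the vertices, the limit is half of the mixing time (Theorem \ref{thm:half}).
For a lighter that resamples a random group of about $n^\gamma$ vertices at each step, the labels of a dense Erd\H{o}s--R\'enyi graph last for a fraction $\max\{1/2,\gamma\}$ of the mixing time (Corollary \ref{cor:phases}).
Our main result, Theorem \ref{thm:main}, locates this transition with a sharp constant when $\gamma>1/2$.
The example has a long period in which the graph is anonymized in the sense of \cite{li} although almost every label can still be recovered.

Two other lines of work are close to ours.
Miller and Peres \cite{miller} bounded lamplighter mixing times by a truncated exponential moment of the intersection of two uncovered sets, and we use their method throughout.
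Mossel, Niles-Weed, Sohn, Sun and Zadik \cite{mossel} proved all-or-nothing transitions for a planted copy of a known graph by truncated first and second moments.
Our proof of Theorem \ref{thm:main} follows that outline.
The graph planted here is unknown, and it is the complement of a random intersection graph \cite{karonski,brennan}.
The main new step is a sharp bound on the overlap of two such graphs in terms of their degenerate subgraphs.

\subsection{Notation}

Let $V=[n]$ and $N=\binom n2$, and let $\Pi_n$ be the set of permutations of $V$, which also act on pairs.
We identify a graph with its edge set, so $|F|$ is the number of edges of $F$.
Adjacency entries are written $A_e$ for $e\in\binom V2$.
A graph is \emph{$s$-degenerate} if its vertices can be ordered so that each has at most $s$ earlier neighbors.
Equivalently, it has no subgraph of minimum degree greater than $s$.

The constant $p\in(0,1)$ is fixed, and $\nu$ is the law of the Erd\H{o}s--R\'enyi graph $\ER(n,p)$.
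Logarithms are natural, and
\[
h=p\log\frac1p+(1-p)\log\frac1{1-p},\qquad w=\frac1{\min\{p,1-p\}}.
\]
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.
Implied constants may depend on $p$ and on other fixed parameters.

\subsection{The Graph Matching Problem}

\begin{Def}
Given adjacency matrices $A$ and $B$ on $V$, the Graph Matching Problem (GMP) is to maximize $\sum_e A_eB_{\sigma(e)}$ over $\sigma\in\Pi_n$.
\end{Def}

\noindent This is equivalent to minimizing the number of edge disagreements.
The objective counts the agreements and ignores where they lie.
Under dependent noise, their locations can carry information too.

\subsection{Markov Error Models}

To \emph{relight} a pair is to replace its edge indicator by an independent $\Bern(p)$ variable.
We write $G_t$ for the graph after $t$ steps and $A_t$ for its adjacency matrix.

\begin{Def}[Markov Edgelighter]\label{def:markov}
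Let $K$ be an irreducible transition matrix on $V$ with stationary law $\mu$.
The lighter $(L_t)$ moves according to $K$, and each move from $u$ to $v\ne u$ relights $\{u,v\}$.
\end{Def}

\noindent The chain $(L_t,G_t)$ has stationary law $\mu\otimes\nu$.
The choice $K\equiv1/n$ is the standard edgelighter of \cite[Theorems 1 and 2]{li}.

\begin{Def}[Group Edgelighter]\label{def:group}
Fix $\gamma\in(0,1)$, let $k=n^{\gamma+o(1)}$, and put $q=k/n$.
At step $i$, each vertex joins a group $S_i$ independently with probability $q$, and all pairs inside $S_i$ are relit.
\end{Def}

\noindent One may think of $S_i$ as a meeting at which the participants revise their ties, or as a community that is redrawn at every step.
The chain $(G_t)$ is reversible with respect to $\nu$, and its transitions commute with relabeling the vertices.

In both models, let $U_t$ be the \emph{untouched graph}, the set of pairs not relit by time $t$.
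At a fixed time we may write
\begin{equation}\label{eq:mask}
A_{t,e}=\begin{cases}A_{0,e}&\text{if }e\in U_t,\\ \xi_e&\text{otherwise,}\end{cases}
\end{equation}
where $\xi\sim\nu$, and $A_0$, $U_t$, $\xi$ are independent.
When $G_0\sim\nu$, the correlation of $A_{0,e}$ and $A_{t,e}$ is $\PP(e\in U_t)$.
For the group edgelighter it equals
\[
\rho_t=(1-q^2)^t.
\]

\section{Mixing, Matching and Recovery}

The \emph{mixing time} $t_m$ is the first time at which the chain is at total variation distance less than $1/4$ from its stationary law, from every initial state.
We compare it with the following inference problem.
Let $\pi\in\Pi_n$ be uniform and independent of everything else, and define $B$ by $B_{\pi(e)}=A_{t,e}$.
An \emph{estimator} is a possibly randomized map from $(A_0,B)$ to $\Pi_n$.
It may depend on the model and on $t$, but it does not see the lighter's moves.
Let $\ov(\sigma)=|\{v:\sigma(v)=\pi(v)\}|$.

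\begin{Def}\label{def:notions}
At time $t=t(n)$ we use the following terms.
\begin{enumerate}
\item The graphs are \textbf{matchable} if w.h.p.\ $\pi$ is the unique solution of the GMP for $(A_0,B)$.
\item The graphs are \textbf{GMP-anonymized} if, for each fixed $\delta>0$, w.h.p.\ every solution $\sigma$ of the GMP has $\ov(\sigma)<\delta n$.
\item The labels are \textbf{recoverable} if some estimator $\hat\pi$ has $\ov(\hat\pi)/n\to1$ in probability.
\item The labels are \textbf{hidden} if every estimator $\hat\pi$ has $\ov(\hat\pi)/n\to0$ in probability.
\end{enumerate}
\end{Def}

\noindent The $\beta$-anonymization of \cite{li} asks that w.h.p.\ some solution of the GMP mislabel more than $n^\beta$ vertices.
GMP-anonymization implies it for every $\beta\in(0,1)$.

Two lemmas reduce these notions to properties of the untouched graph.
Given $A=A_0$, let a pair have weight $\log(1/p)$ if $A_e=1$ and $\log(1/(1-p))$ if $A_e=0$.
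Let $W(F)$ be the total weight of a graph $F$, so that $W(F)=\Theta(|F|)$ and $e^{W(F)}\le w^{|F|}$.
The first lemma adapts \cite[Proposition 3.2]{miller} and is proven in Appendix \ref{app:moment}.

\begin{lem}\label{lem:moment}
Fix $A_0$, and let $A_t$ be given by \eqref{eq:mask} for any random graph $U=U_t$.
Let $\cG$ be an event such that $(U,\one_\cG)$ is independent of $(\xi,\pi)$.
With primes denoting an independent copy, put
\[
M=\E\big[e^{W(U\cap U')}\one_{\cG}\one_{\cG'}\big].
\]
Then for every estimator $\hat\pi$ and integer $j\geq1$,
\begin{align*}
\PP(\ov(\hat\pi)\ge j)&\le\PP(\cG^c)+\sqrt{M/j!},\\
\|\PP(A_t\in\cdot)-\nu\|_{TV}&\le\PP(\cG^c)+\sqrt{M-1+2\PP(\cG^c)}.
\end{align*}
\end{lem}

\noindent In particular, the labels are hidden if $\cG$ holds w.h.p.\ and $M\le e^{o(n\log n)}$.
The second lemma, proven in Appendix \ref{app:gmp}, shows that the GMP depends only on coarse features of $U_t$.

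\begin{lem}\label{lem:gmp}
Let $G_0\sim\nu$, and let $A_t$ be given by \eqref{eq:mask} for a deterministic graph $U$.
There is a constant $C_1=C_1(p)$ such that the following hold.
\begin{enumerate}
\item[i.] If $U$ has minimum degree at least $C_1\sqrt{n\log n}$, the graphs are matchable.
\item[ii.] If $|U|=o(n^{3/2}\sqrt{\log n})$, the graphs are GMP-anonymized.
\end{enumerate}
\end{lem}

\section{Anonymization by half the mixing time for Markov lighters}

One might hope to keep the labels alive closer to mixing by choosing the transition matrix or the initial graph well.
Our first theorem, proven in Appendix \ref{app:half}, limits what such choices can do.
It needs neither reversibility nor any regularity of $K$.

\begin{thm}\label{thm:half}
Fix $\epsilon\in(0,1/2)$.
For each $n$, take any Markov edgelighter with $t_m<\infty$, any initial graph and any starting vertex.
If $t\ge(1/2+\epsilon)t_m$, then every estimator satisfies
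\[
\PP\big(\ov(\hat\pi)\ge n^{1-\epsilon}\big)=o(1).
\]
\end{thm}

\noindent Equivalently, if a positive fraction of the labels can be found at time $t$, then $t_m\ge(2-o(1))t$.
The constant $1/2$ cannot be lowered, as we check at the end of Appendix \ref{app:half}.

The proof shows that mixing forces the visit counts of all vertices to concentrate.
The untouched graph is then squeezed between two graphs with independent edges, and a convexity argument gives the factor $1/2$.
This suggests that passing the barrier requires an untouched graph with strong dependence.

\section{Recovery After Anonymization for Group Noise}

We now turn to the group edgelighter.
Its mixing time and its GMP threshold are what independent noise with the same correlation would suggest.
Both statements are proven in Appendix \ref{app:mix}.

\begin{lem}\label{lem:mix}
The group edgelighter has cutoff at $q^{-2}\log n$.
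That is, for fixed $\epsilon\in(0,1)$, its worst-case distance from $\nu$ tends to $1$ at time $\lfloor(1-\epsilon)q^{-2}\log n\rfloor$ and to $0$ at time $\lceil(1+\epsilon)q^{-2}\log n\rceil$.
\end{lem}

\begin{thm}\label{thm:gmp}
Run the group edgelighter from $G_0\sim\ER(n,p)$.
There is a constant $C=C(p)$ such that the graphs are matchable if $\rho_t\ge C\sqrt{\log n/n}$.
They are GMP-anonymized if $\rho_t=o(\sqrt{\log n/n})$.
\end{thm}

The threshold for recovery can be far lower. Define
\[
\rho^*=\frac{2\log k\,\log(n/k)}{k\,h}.
\]
The following theorem is proven in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
Run the group edgelighter from $G_0\sim\ER(n,p)$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[i.] If $\rho_t\ge(1+\epsilon)\rho^*$, the labels are recoverable.
\item[ii.] If $\rho_t\le(1-\epsilon)\rho^*$ and $\rho_t=o(\sqrt{\log n/n})$, the labels are hidden.
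\end{enumerate}
\end{thm}

\noindent When $k\gg\sqrt n\log^{3/2}n$, the second condition in (ii) follows from the first.
The best achievable overlap then drops from $n-o(n)$ to $o(n)$ at time
\[
\frac{n^2}{k^2}\left(\log k-2\log\log n+\log\frac{h}{2\gamma(1-\gamma)}+o(1)\right).
\]

The value of $\rho^*$ has a simple explanation.
Our estimator guesses the permutation together with all of the groups, and checks that the two graphs agree on every pair that the guess leaves untouched.
These checks supply about $N\rho_th$ nats of evidence.
Describing the groups costs about $tk\log(n/k)$ nats, where $t\approx(n/k)^2\log k$.
The two amounts balance at $\rho^*$.
Part (ii) shows that no partial guess of the groups does better.

By Lemma \ref{lem:mix}, we have $\rho_t=n^{-c+o(1)}$ at time $t=\lfloor ct_m\rfloor$.
Since $\rho^*=n^{-\gamma+o(1)}$, Theorems \ref{thm:gmp} and \ref{thm:main} give the following phase diagram.

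\begin{cor}\label{cor:phases}
Run the group edgelighter from $G_0\sim\ER(n,p)$, and let $t=\lfloor ct_m\rfloor$ for fixed $c>0$.
\begin{enumerate}
\item[i.] If $c<1/2$, the graphs are matchable.
\item[ii.] If $1/2<c<\gamma$, the graphs are GMP-anonymized, but the labels are recoverable.
\item[iii.] If $c>\max\{1/2,\gamma\}$, the labels are hidden.
\end{enumerate}
\end{cor}

\begin{rem}\label{rem:optimal}
The example permits recovery at correlation $n^{-1+\delta}$ for any fixed $\delta>0$, by taking $\gamma>1-\delta$.
No noise of the form \eqref{eq:mask} can go below the exponent $-1$.
Indeed, if the average correlation is $o(\log n/n)$, then $|U_t|\le j_n$ w.h.p.\ for some $j_n=o(n\log n)$.
With this event as $\cG$, we have $M\le w^{j_n}$, and the labels are hidden by Lemma \ref{lem:moment}.
\end{rem}

\section{Conclusion and Discussion}

For resampling noise at constant density, the relation between anonymization and mixing found in \cite{li} has two different limits.
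A lighter that is Markov on the vertices hides the labels by half of its mixing time.
Group noise can leave them recoverable for any fixed fraction of the mixing time below $1$.
The correlation threshold $\sqrt{\log n/n}$, conjectured in \cite{li} for the standard walk, continues to govern the GMP under group noise.
It stops governing recovery once $\gamma>1/2$, so the failure of the GMP does not by itself certify anonymity.

Several questions remain open.
Our estimator is an exhaustive search, and we do not know an efficient algorithm for the middle phase of Corollary \ref{cor:phases}.
In that phase we recover all but $o(n)$ labels, and we have not determined whether exact recovery is possible.
Finally, our results do not cover sparse graphs, or the block edgelighter of \cite{li}, whose moves between communities swap edges instead of resampling them.

\begin{thebibliography}{99}
\bibitem{alon} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
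\bibitem{arroyo} J. Arroyo, D. L. Sussman, C. E. Priebe, and V. Lyzinski. Maximum likelihood estimation and graph matching in errorfully observed networks. arXiv:1812.10519.
\bibitem{brennan} M. Brennan, G. Bresler, and D. Nagaraj. Phase transitions for detecting latent geometry in random graphs. arXiv:1910.14167.
\bibitem{cullina} D. Cullina and N. Kiyavash. Improved achievability and converse bounds for Erd\H{o}s--R\'enyi graph matching. arXiv:1602.01042.
\bibitem{dembo} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem{frieze} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Mathematics}, 81, 1990.
\bibitem{landim} A. Gaudilli\`ere and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probability Theory and Related Fields}, 158, 2014.
\bibitem{karonski} M. Karo\'nski, E. R. Scheinerman, and K. B. Singer-Cohen. On random intersection graphs: the subgraph problem. \emph{Combinatorics, Probability and Computing}, 8, 1999.
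\bibitem{li} Z. Li, K. D. Levin, Z. Zhao, and V. Lyzinski. Matching and mixing: Matchability of graphs under Markovian error. arXiv:2601.20020.
\bibitem{lyzinski} V. Lyzinski. Information recovery in shuffled graphs via graph matching. arXiv:1605.02315.
\bibitem{miller} J. Miller and Y. Peres. Uniformity of the uncovered set of random walk and cutoff for lamplighter chains. \emph{Annals of Probability}, 40:535--577, 2012.
\bibitem{mossel} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.
\bibitem{wilson} D. B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{Proceedings of STOC}, 1996.
\bibitem{wu} Y. Wu, J. Xu, and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.
\end{thebibliography}

\section{Appendix}

Besides the Chernoff and Bernstein inequalities, we use two standard facts.
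The first is McDiarmid's inequality: if a function $f$ of $\ell$ independent variables changes by at most $c$ when one variable changes, then $\PP(|f-\E f|\ge y)\le2\exp\{-2y^2/(\ell c^2)\}$.
The second is the moderate deviation estimate \cite[Theorem 3.7.1]{dembo}.
If $X$ is a sum of $N$ independent copies of a fixed bounded variable with mean $0$ and variance $1$, then
\begin{equation}\label{eq:md}
\PP(X\ge y)=\exp\{-(1+o(1))y^2/(2N)\}\qquad\text{for }\sqrt N\ll y\ll N.
\end{equation}
Throughout, $A=A_0$.

\subsection{Proof of Lemma \ref{lem:moment}}\label{app:moment}

The measure $\PP(A_t\in\cdot\,,\cG)$ has density
\[
f(b)=\E\big[\one_\cG\,e^{W(U)}\one\{b_e=A_e\text{ for all }e\in U\}\big]
\]
with respect to $\nu$.
A sample from $\nu$ agrees with $A$ on $U\cup U'$ with probability $e^{-W(U\cup U')}$, so $\E_\nu f^2=M$.

If $A_t$ had law $\nu$, then $B$ would be independent of $\pi$.
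In that case $\ov(\hat\pi)$ would be the number of fixed points of a uniform permutation, which is at least $j$ with probability at most $1/j!$.
The first bound now follows from the Cauchy--Schwarz inequality.
For the second, the distance is at most $\PP(\cG^c)+\E_\nu|f-1|$, and $\E_\nu(f-1)^2=M-1+2\PP(\cG^c)$. \qed

\subsection{Proof of Lemma \ref{lem:gmp}}\label{app:gmp}

We may take $\pi=\id$.
Let $a_e,b_e,\zeta_e$ be $A_e,A_{t,e},\xi_e$ standardized to mean $0$ and variance $1$.
The solutions of the GMP are the maximizers of $X_\sigma=\sum_ea_eb_{\sigma(e)}$.

\medskip\noindent\emph{Part (i).}
Suppose $\sigma$ moves $j\geq2$ vertices.
Since $\E a_eb_f=\one\{e=f\in U\}$, the mean of $X_{\id}-X_\sigma$ is the number of pairs of $U$ moved by $\sigma$.
A moved vertex lies in at most one fixed pair, so this mean is at least $j(C_1\sqrt{n\log n}-1)/2$.
The difference depends on $(A_e,\xi_e)$ only for the at most $jn$ moved pairs, and each has bounded effect.
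McDiarmid's inequality gives $\PP(X_\sigma\ge X_{\id})\le n^{-2j}$ if $C_1$ is large.
At most $n^j$ permutations move $j$ vertices, so a union bound proves (i).

\medskip\noindent\emph{Part (ii).}
Let $\Lambda=\sqrt{2Nn\log n}$ and $X^0_\sigma=\sum_ea_e\zeta_{\sigma(e)}$.
Then $|X_\sigma-X^0_\sigma|=O(|U|)=o(\Lambda)$ for all $\sigma$.
Fix $\delta\in(0,1)$.
At most $n!/\lceil\delta n\rceil!=\exp\{(1-\delta+o(1))n\log n\}$ permutations fix $\delta n$ or more vertices.
By \eqref{eq:md}, w.h.p.\ all of them have $X^0_\sigma\le\sqrt{1-\delta/2}\,\Lambda$.
It therefore suffices to show that $\max_\sigma X^0_\sigma\ge(1-o(1))\Lambda$ w.h.p.
Following the method of \cite{frieze}, we combine a second moment bound with concentration.

Suppose $\sigma$ fixes $\theta n$ vertices, and hence at most $\theta^2N+n$ pairs.
Given $A$, the variable $X^0_{\id}+X^0_\sigma$ is a sum of independent bounded centered terms with total variance $\sum_e(a_e+a_{\sigma^{-1}(e)})^2$.
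By McDiarmid's inequality, this variance is at most $2(1+\theta^2)N+O(n^{7/4})$ except with probability $e^{-\Omega(n^{3/2})}$.
Bernstein's inequality then gives, uniformly in $\sigma$,
\[
\PP(X^0_{\id}\ge\Lambda,\ X^0_\sigma\ge\Lambda)\le\exp\Big\{-\Big(\frac2{1+\theta^2}-o(1)\Big)n\log n\Big\}.
\]
The proportion of such $\sigma$ is at most $1/(\theta n)!\le\exp\{-\theta n\log n+O(n)\}$.
Let $Q$ count the permutations with $X^0_\sigma\ge\Lambda$.
By \eqref{eq:md} and the inequality $2\theta\le1+\theta^2$,
\[
\frac{\E Q^2}{(\E Q)^2}\le(n+1)\max_{0\le\theta\le1}\exp\Big\{\Big(\frac{2\theta^2}{1+\theta^2}-\theta+o(1)\Big)n\log n\Big\}=e^{o(n\log n)}.
\]
Thus $\PP(\max_\sigma X^0_\sigma\ge\Lambda)\ge e^{-o(n\log n)}$.
For fixed $\eta>0$, McDiarmid's inequality shows that the maximum deviates from its mean by $\eta\Lambda$ with probability $e^{-\Omega(n\log n)}$.
So for large $n$ the mean is at least $(1-\eta)\Lambda$, and w.h.p.\ the maximum is at least $(1-2\eta)\Lambda$. \qed

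\subsection{Proof of Theorem \ref{thm:half}}\label{app:half}

Write $T=t_m$ and $c_{\{u,v\}}=\mu(u)K(u,v)+\mu(v)K(v,u)$.

\medskip\noindent\emph{Step 1: Every pair is crossed at a positive rate.}
Start with $L_0\sim\mu$ and with every pair in a state of $\nu$-probability at most $1/2$.
At time $T$, the probability that $e$ is in this state exceeds its stationary value by at least $\PP(e\in U_T)/2$.
Hence $\PP(e\in U_T)<1/2$.
The expected number of crossings of $e$ by time $T$ is $Tc_e$, so $c_e\ge1/(2T)$.
Since $\sum_ec_e\le1$ and $\sum_{e\ni u}c_e\le2\mu(u)$, we also have $T\ge N/2$ and $T\mu(u)\ge(n-1)/4$.

\medskip\noindent\emph{Step 2: Hitting times are short.}
We compare with the symmetrized chain, as in \cite{landim}.
Fix $v$, let $f(x)$ be the expected time to hit $v$ from $x$, and let $u$ maximize $f$.
Since $f(v)=0$ and $f-Kf=1$ off $v$, stationarity gives
\[
f(u)\ge\sum_x\mu(x)f(x)(f-Kf)(x)=\frac12\sum_{\{x,y\}}c_{\{x,y\}}(f(x)-f(y))^2\ge\frac1{4T}\cdot\frac n2f(u)^2.
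\]
The last step keeps only the pair $\{u,v\}$ and the $n-2$ paths of length two from $u$ to $v$.
All expected hitting times are therefore at most $8T/n$.

\medskip\noindent\emph{Step 3: Visit counts concentrate.}
Let $\tau=9T/n$, which is at least $1+8T/n$ for large $n$.
A return time $R$ to $u$ has mean $1/\mu(u)$.
By the Markov property and Step 2, $\E(R-i)_+\le\tau\PP(R>i)$ for all $i\ge0$.
Applying this repeatedly gives
\[
\E R^j\le j!\sum_{0\le i_1\le\dots\le i_j}\PP(R>i_j)\le j!\,\tau^{j-1}\E R.
\]
Hence $\log\E e^{\theta(R-\E R)}\le2\theta^2\tau\E R$ for $|\theta|\le1/(2\tau)$.

Fix $\eta\in(0,1)$ and take $\theta=\pm\eta/(8\tau)$.
A sum of $i\le2T\mu(u)$ independent return times then deviates from its mean by $\eta T$ with probability at most $2e^{-\eta^2T/(16\tau)}=e^{-\Omega(n)}$.
By Step 2 and repeated use of Markov's inequality, the first visit to $u$ takes longer than $\eta T$ with probability $e^{-\Omega(n)}$.
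Since $\eta$ is arbitrary, for any given $t\in[T/2,T]$ and any start, w.h.p.\ every vertex $u$ is visited $(1+o(1))t\mu(u)$ times before time $t$.

\medskip\noindent\emph{Step 4: Comparison with independent edges.}
We use the stack representation of a Markov chain \cite{wilson}.
Give each $u$ an infinite list of independent samples from $K(u,\cdot)$, and let the lighter follow the next unused entry at each visit to $u$.
For $z>0$, mark an initial segment of the list of each $u$, of independent Poisson length with mean $z\mu(u)$.
Let $U^z$ be the set of pairs $\{u,v\}$ such that neither vertex occurs in the other's marked segment.
By Poisson thinning, pairs $e$ belong to $U^z$ independently, with probabilities $e^{-zc_e}$.
Step 3 and $T\mu(u)=\Omega(n)$ show that, for fixed $\eta\in(0,1)$ and given $t\in[T/2,T]$,
\begin{equation}\label{eq:sandwich}
U^{(1+\eta)t}\subseteq U_t\subseteq U^{(1-\eta)t}\qquad\text{w.h.p.}
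\end{equation}

\medskip\noindent\emph{Step 5: A consequence of mixing.}
Put $\Phi(z)=\sum_ee^{-2zc_e}$ and $z_1=(1+\eta)T$.
For this step, start from the complete graph.
Let $A^+$ equal $1$ on $U^{z_1}$ and $\xi$ elsewhere, so that $A_T\ge A^+$ entrywise w.h.p.
The increasing statistic $b\mapsto\sum_ee^{-z_1c_e}(b_e-p)$ has mean $0$ under $\nu$ and mean $(1-p)\Phi(z_1)$ at $A^+$.
In both cases its variance is at most $\Phi(z_1)/4$.
Chebyshev's inequality at the midpoint of the means gives
\[
\frac14>1-\frac2{(1-p)^2\Phi(z_1)}-o(1),
\]
and so $\Phi(z_1)=O(1)$.

\medskip\noindent\emph{Step 6: Convexity.}
Let $t_0=\lceil(1/2+\epsilon)T\rceil$, $z_0=(1-\eta)t_0$ and $\alpha=(1+\epsilon)/2$.
Choose $\eta$ so small that $z_0\ge\alpha z_1$.
H\"older's inequality gives
\[
\Phi(z_0)\le N^{1-\alpha}\Phi(z_1)^\alpha=O(n^{1-\epsilon}).
\]
For $t\ge t_0$, the event $\cG=\{U_t\subseteq U^{z_0}\}$ holds w.h.p., by \eqref{eq:sandwich} and $U_t\subseteq U_{t_0}$.
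For every initial graph,
\begin{equation}\label{eq:Mphi}
M\le\prod_e\big(1+(w-1)e^{-2z_0c_e}\big)\le e^{w\Phi(z_0)}.
\end{equation}
With $j=\lceil n^{1-\epsilon}\rceil$ we have $M/j!\to0$, and Lemma \ref{lem:moment} completes the proof. \qed

\medskip\noindent\emph{Tightness of the constant.}
Take $K\equiv1/n$ and $G_0\sim\nu$.
Then $c_e=2/n^2$ and the visit counts are binomial, so \eqref{eq:sandwich} holds whenever $t=\Theta(n^2\log n)$.
Its first inclusion and Lemma \ref{lem:gmp}(i) make the graphs matchable for $t\le(1/4-\epsilon)n^2\log n$.
At $t=\lceil(1/2+\epsilon)n^2\log n\rceil$, its second inclusion and \eqref{eq:Mphi} give $M\le1+o(1)$.
This bound also applies to $U_{t+1}\subseteq U_t$ given $L_{t+1}$, which is uniform and independent of $U_t$.
Lemma \ref{lem:moment} then gives $t_m\le(1/2+o(1))n^2\log n$.
So the theorem fails if $1/2$ is replaced by a smaller constant.

\subsection{The untouched graph of the group edgelighter}\label{app:untouched}

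In this subsection $\rho=\rho_t$ satisfies $\log(1/\rho)=\Theta(\log n)$.
The \emph{schedule} is $x=(x_v)_{v\in V}$, where $x_v=\{i\le t:v\in S_i\}$.
These sets are independent, and $U_t$ equals
\[
U(x)=\{\{u,v\}:x_u\cap x_v=\emptyset\}.
\]
Define
\begin{gather*}
d=n\rho,\qquad m=tq,\qquad m_-=m-m^{2/3},\qquad\kappa=qm_-/4,\\
s_0=\Big\lfloor\frac1{q\log n}\Big\rfloor,\qquad s_1=\Big\lfloor\frac4q\log\frac1{q\log n}\Big\rfloor.
\end{gather*}
Each of $m,s_0,s_1$ is $n^{1-\gamma+o(1)}$.
Both $qm$ and $qm_-$ are within $n^{-\Omega(1)}$ of $\log(1/\rho)$, so $\kappa=\Theta(\log n)$.

For $Y\subseteq V$, let $Z(Y)=[t]\setminus\bigcup_{v\in Y}x_v$ be the set of steps whose group misses $Y$.
Call $x$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $\big||x_v|-m\big|\le m^{2/3}$ for every $v$;
\item[(R2)] $|Z(Y)|\le t\exp\{-(1-1/\log n)q|Y|\}$ whenever $|Y|\le s_0$;
\item[(R3)] $|Z(Y)|\le t\exp\{-q|Y|/4\}$ whenever $|Y|\le s_1$.
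\end{enumerate}
Call $x$ \emph{$A$-balanced} if every vertex lies in $(1\pm1/\log n)pd$ pairs of $U(x)$ with $A_e=1$, and in $(1\pm1/\log n)(1-p)d$ pairs of $U(x)$ with $A_e=0$.

\begin{lem}\label{lem:typical}
The schedule is regular w.h.p.
If $d\ge n^{\Omega(1)}$ and $A\sim\nu$, it is also $A$-balanced w.h.p., and in particular all degrees of $U(x)$ are $(1\pm1/\log n)d$.
\end{lem}

\begin{proof}
Chernoff's bound gives (R1).
For (R2) and (R3) it suffices to show that a given $Y$ of size $b\ge1$ fails with probability at most $n^{-3b}$.
We have $t-|Z(Y)|\sim\Bin(t,1-(1-q)^b)$.

If $b\le s_0$, the mean of this variable is at least $mb(1-1/(2\log n))$.
It is therefore at least $mb(1-1/\log n)$ except with probability $e^{-\Omega(mb/\log^2n)}$.
Since $m=tq$ and $1-y\le e^{-y}$, this gives (R2).

If $qb\le2$, the mean is at least $0.4mb$.
The variable is then at least $mb/4$ except with probability $e^{-\Omega(mb)}$, which gives (R3) for such $b$.
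If $qb>2$ and $b\le s_1$, put $z=te^{-qb/4}$, so that $z\ge m\log n$.
Then
\[
\PP(|Z(Y)|\ge z)\le\big(e\,te^{-qb}/z\big)^z\le e^{-zqb/4}=e^{-\Omega(b\log^2n)}.
\]

Finally, condition on a set $x_v$ satisfying (R1).
The other vertices are adjacent to $v$ in $U(x)$ independently, each with probability $(1-q)^{|x_v|}=\rho(1\pm n^{-\Omega(1)})$.
Balance follows from Chernoff's bound and a union bound over $v$.
\end{proof}

The next lemma says that degenerate graphs are unlikely to be left untouched.

\begin{lem}\label{lem:spread}
There is a constant $C_0$ such that, for every graph $F$,
\begin{equation}\label{eq:spread}
\PP(x\text{ regular},\ F\subseteq U(x))\le
\begin{cases}(C_0\rho)^{|F|}&\text{if $F$ is $s_0$-degenerate},\\ e^{-\kappa|F|}&\text{if $F$ is $s_1$-degenerate}.\end{cases}
\end{equation}
Consequently, if $x'$ is an independent schedule and $I=U(x)\cap U(x')$, then
\begin{equation}\label{eq:small}
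\E\big[w^{|I|}\one\{x,x'\text{ regular},\ I\text{ is $s_0$-degenerate}\}\big]\le e^{O(n^2\rho^2)}.
\end{equation}
\end{lem}

\begin{proof}
Let $\alpha=1-1/\log n$ in the first case and $\alpha=1/4$ in the second.
Reveal the sets $x_v$ in an order that witnesses degeneracy, and let $Y_v$ be the set of earlier neighbors of $v$ in $F$.
The event in \eqref{eq:spread} requires, for every $v$, that
\[
|Z(Y_v)|\le te^{-\alpha q|Y_v|},\qquad|x_v|\ge m_-,\qquad x_v\subseteq Z(Y_v).
\]
The set $Z(Y_v)$ is known before $x_v$ is revealed, and $x_v$ is uniform given its size.
The conditional probability of these three requirements is thus at most $e^{-\alpha q|Y_v|m_-}$.
Multiplying over $v$ gives $e^{-\alpha qm_-|F|}$.
In the first case $\alpha qm_-=\log(1/\rho)-O(1)$, and in the second it equals $\kappa$.
This proves \eqref{eq:spread}.

For \eqref{eq:small}, expand $w^{|I|}=\sum_{F\subseteq I}(w-1)^{|F|}$.
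Every such $F$ is $s_0$-degenerate, so the expectation is at most $(1+(w-1)C_0^2\rho^2)^N$.
\end{proof}

We find large degenerate subgraphs by the random ordering argument used to prove the Caro--Wei bound (see \cite{alon}).

\begin{lem}\label{lem:order}
Let $g_s(j)=\frac1{j+1}\sum_{i=0}^j\min\{i,s\}$.
Every graph $J$ has an $s$-degenerate subgraph with at least $\sum_vg_s(\deg_Jv)$ edges.
Moreover, $g_s(j)\ge\min\{j,s\}/2$, and $g_s(j)\ge s(1-s/j)$ for $j\ge s\ge1$.
\end{lem}

\begin{proof}
Order the vertices uniformly at random.
At each vertex keep $s$ of the edges to earlier neighbors, or all of them if there are fewer.
The number of earlier neighbors of $v$ is uniform on $\{0,\dots,\deg_Jv\}$, so the expected number of kept edges is the stated sum.
The function $g_s$ is nondecreasing and equals $j/2$ for $j\le s$, which gives the first inequality.
The terms with $i\ge s$ give the second.
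\end{proof}

\subsection{Proofs of Lemma \ref{lem:mix} and Theorem \ref{thm:gmp}}\label{app:mix}

\emph{Lemma \ref{lem:mix}.}
At the earlier time, $d=(1+o(1))n^\epsilon$, so $|U_t|\ge n^{1+\epsilon}/3$ w.h.p.\ by Lemma \ref{lem:typical}.
Start from the complete graph.
Given $U_t$, the number of edges of $G_t$ has mean $pN+(1-p)|U_t|$ and standard deviation at most $n$.
It therefore distinguishes $G_t$ from $\nu$ with error $o(1)$.

At the later time, $\rho=(1+o(1))n^{-1-\epsilon}$.
Let $\cG$ be the event that $x$ is regular and all degrees of $U_t$ are less than $s_0$.
Applying \eqref{eq:spread} to stars gives $\PP(\cG^c)\le o(1)+n(C_0n\rho)^{s_0}=o(1)$.
By \eqref{eq:small}, $M\le1+o(1)$ uniformly over initial graphs.
Lemma \ref{lem:moment} shows that the distance tends to $0$. \qed

\medskip\noindent\emph{Theorem \ref{thm:gmp}.}
Take $C=2C_1$, and let $t'$ be the last time with $\rho_{t'}\ge C\sqrt{\log n/n}$.
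By Lemma \ref{lem:typical}, w.h.p.\ $U_{t'}$ has minimum degree at least $C_1\sqrt{n\log n}$.
The same then holds for $U_t\supseteq U_{t'}$ when $t\le t'$.
If instead $\rho_t=o(\sqrt{\log n/n})$, Markov's inequality gives $|U_t|=o(n^{3/2}\sqrt{\log n})$ w.h.p.
In both cases we condition on $U_t$ and apply Lemma \ref{lem:gmp}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

An estimator can run further steps of the group edgelighter on $B$, because these steps commute with relabeling.
Hence recoverability passes to earlier times, and hidden labels remain hidden at later times.
Also $\rho_{t+1}/\rho_t\to1$, so rounding times to integers changes $\rho_t$ only by a factor $1+o(1)$.

\subsubsection{Overlap estimates near the threshold}

Suppose $\rho=(\lambda+o(1))\rho^*$ for a constant $\lambda>0$, and put $H=m\log(1/q)$.
Now $qm=(1+o(1))\log k$, and the definitions give
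\begin{equation}\label{eq:scales}
\frac{dh}2=(\lambda+o(1))H,\qquad\kappa s_1=(1+o(1))H,\qquad d=\Theta(s_1\log n)=\Theta(s_0\log^3n).
\end{equation}
In particular $nH=\Theta(nd)\gg n\log n$.
By (R1), each regular schedule has probability
\begin{equation}\label{eq:entropy}
\prod_vq^{|x_v|}(1-q)^{t-|x_v|}=e^{-(1+o(1))nH}.
\end{equation}

Let $r(J)$ be the largest number of edges in an $s_1$-degenerate subgraph of $J$, so that $r(J)\le ns_1$.
Put $j_0=ns_0/(2\log^4n)$, and call $x$ \emph{locally sparse} if every subgraph of $U(x)$ with at most $j_0$ edges is $s_0$-degenerate.
The next lemma compares the weight $W(J)$ of an overlap with its cost $\kappa r(J)$.

\begin{lem}\label{lem:overlap}
If $\rho=(\lambda+o(1))\rho^*$, the following hold with uniform error terms.
\begin{enumerate}
\item[(a)] If $x$ is $A$-balanced, then $W(U(x))=(\lambda+o(1))nH$, and every $J\subseteq U(x)$ satisfies
\[
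W(J)\le(\lambda+o(1))\,\kappa\,r(J).
\]
\item[(b)] For every fixed graph $D$ with $|D|\le nd$,
\[
\PP\big(x\text{ regular},\ r(D\cap U(x))=j\big)\le
\begin{cases}e^{-\kappa j+o(nH)}&\text{for all }j,\\ e^{-(1-o(1))\kappa j}&\text{for }j\ge nd/\log^9n.\end{cases}
\]
\item[(c)] The schedule is locally sparse w.h.p.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By balance, the pairs of $U(x)$ at each vertex have total weight $(1+o(1))dh$.
This and \eqref{eq:scales} give the first claim.
Let $W_v$ be the weight of the pairs of $J$ at $v$, and let $j=\deg_Jv$.
By Lemma \ref{lem:order}, it suffices to show that $W_v/2\le(\lambda+o(1))\kappa g_{s_1}(j)$.

If $j\ge s_1\sqrt{\log n}$, then $\kappa g_{s_1}(j)\ge(1-o(1))H$, while $W_v/2\le(\lambda+o(1))H$.
Otherwise $g_{s_1}(j)\ge j/(2\sqrt{\log n})$.
In that case $\kappa g_{s_1}(j)=\Omega(j\sqrt{\log n})$, while $W_v=O(j)$.

(b) We may assume $1\le j\le ns_1$.
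The event requires $U(x)$ to contain an $s_1$-degenerate subgraph of $D$ with $j$ edges.
By \eqref{eq:spread}, its probability is at most
\[
\binom{|D|}je^{-\kappa j}\le\exp\{-\kappa j+j\log(e\,nd/j)\}.
\]
The last term in the exponent is at most $ns_1\log(ed/s_1)=O(ns_1\log\log n)=o(nH)$.
For $j\ge nd/\log^9n$ it is $O(j\log\log n)=o(\kappa j)$.

(c) If $x$ is not locally sparse, then $U(x)$ has a subgraph of minimum degree greater than $s_0$ on some number $\ell\le2j_0/s_0=n/\log^4n$ of vertices.
By Lemma \ref{lem:order}, this contains an $s_0$-degenerate graph with $j=\lceil\ell s_0/2\rceil$ edges.
There are at most $n^\ell(e\ell/s_0)^j$ choices for that graph.
By \eqref{eq:scales}, $C_0e\ell\rho/s_0=O(1/\log n)$, which is at most $1/2$ for large $n$.
So by \eqref{eq:spread}, the probability that $x$ is regular but not locally sparse is at most $\sum_{\ell\ge1}(n2^{-s_0/2})^\ell=o(1)$.
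\end{proof}

\subsubsection{Proof of part (i)}

It suffices to treat the last time with $\rho_t\ge(1+\epsilon)\rho^*$, so that $\lambda=1+\epsilon$.
Call a permutation and a schedule $(\sigma,x')$ \emph{consistent} if $x'$ is regular and $A$-balanced, and
\[
B_{\sigma(e)}=A_e\qquad\text{for all }e\in U(x').
\]
The estimator returns the permutation of any consistent pair, or the identity if there is none.
By Lemma \ref{lem:typical}, the true pair $(\pi,x)$ is consistent w.h.p.
Fix $\delta>0$.
We show that w.h.p.\ every consistent pair has $\ov(\sigma)>(1-\delta)n$.
We may take $\pi=\id$, and we write $U=U(x)$.

\medskip\noindent\emph{Step 1: A consistent pair nearly reproduces $U$.}
Condition on $A$ and on an $A$-balanced $x$, so that only $\xi$ is random.
For any $\sigma$ and any regular, $A$-balanced $x'$, put
\[
J=U(x')\cap\sigma^{-1}(U).
\]
If $e\in U(x')\setminus J$, then $B_{\sigma(e)}=\xi_{\sigma(e)}$.
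So $(\sigma,x')$ is consistent with probability at most $\exp\{W(J)-W(U(x'))\}$.

Fix $\eta\in(0,1)$, and call the pair \emph{far} if $W(J)\le(1-\eta)\lambda nH$.
Fix $\sigma$ and a value $j$ of $r(J)$, and write $\kappa j=ynH$.
By \eqref{eq:entropy} and Lemma \ref{lem:overlap}(b) with $D=\sigma^{-1}(U)$, there are at most $e^{(1-y+o(1))nH}$ choices of $x'$.
By Lemma \ref{lem:overlap}(a), each far choice has $W(J)\le(\lambda\min\{y,1-\eta\}+o(1))nH$.
The expected number of far consistent pairs is therefore at most
\[
n!\,(ns_1+1)\max_{y\ge0}\exp\big\{\big(1-y-\lambda+\lambda\min\{y,1-\eta\}+o(1)\big)nH\big\}=e^{-(\epsilon\eta-o(1))nH}.
\]
Here the maximum is attained at $y=1-\eta$, and we used $nH\gg n\log n$.

Thus w.h.p.\ every consistent pair has $W(U(x')\setminus J)\le(\eta+o(1))\lambda nH$.
Both $U(x')$ and $\sigma^{-1}(U)$ have $(1+o(1))nd/2$ edges.
It follows that $|\sigma^{-1}(U)\setminus J|\le C_2\eta nd$, where $C_2$ depends only on $p$.
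For $e\in J$, consistency gives $A_e=B_{\sigma(e)}=A_{\sigma(e)}$.
Hence w.h.p.\ every consistent pair satisfies
\begin{equation}\label{eq:fewdis}
\Delta_\sigma:=|\{f\in U:A_f\ne A_{\sigma^{-1}(f)}\}|\le C_2\eta nd.
\end{equation}

\medskip\noindent\emph{Step 2: Such a permutation is close to the identity.}
Now condition only on a schedule $x$ for which all degrees of $U$ are $(1\pm1/\log n)d$, so that $A\sim\nu$.
If $\sigma$ moves at least $\delta n$ vertices, it moves at least $\delta nd/3$ pairs of $U$.
So $\E\Delta_\sigma\ge2p(1-p)\delta nd/3$.
The variable $\Delta_\sigma$ depends on at most $2nd$ entries of $A$, and each changes it by at most $2$.
McDiarmid's inequality gives
\[
\PP\big(\Delta_\sigma\le p(1-p)\delta nd/3\big)\le e^{-\Omega(nd)}=o(1/n!).
\]
Choose $\eta<p(1-p)\delta/(3C_2)$.
Then w.h.p.\ no such $\sigma$ satisfies \eqref{eq:fewdis}, which proves (i). \qed

\subsubsection{Proof of part (ii)}

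By monotonicity in time we may assume $\rho_t\ge1/n$, so that Appendix \ref{app:untouched} applies at time $t$.
Let $t_1\le t$ be the first time with $\rho_{t_1}\le(1-\epsilon)\rho^*$.
Lemma \ref{lem:overlap} applies at $t_1$ with $\lambda=1-\epsilon$, and below $d$ and $\kappa$ refer to that time.
Note that $s_0$ and $s_1$ do not depend on time.

Let $\cG$ be the event that the schedule up to $t_1$ is regular, $A$-balanced and locally sparse, and that the schedule up to $t$ is regular.
By Lemmas \ref{lem:typical} and \ref{lem:overlap}(c), $\PP(\cG^c)=o(1)$.
Fix $A$.
To bound $M$, take two independent runs that satisfy $\cG$, and put
\[
J=U_{t_1}\cap U'_{t_1}\supseteq U_t\cap U'_t.
\]

If $|J|\le j_0$, then $U_t\cap U'_t$ is $s_0$-degenerate by local sparsity.
By \eqref{eq:small} at time $t$, this case contributes at most $e^{O(n^2\rho_t^2)}$ to $M$.

If $|J|>j_0=\Theta(nd/\log^7n)$, then Lemma \ref{lem:overlap}(a) gives $r(J)=\Omega(|J|/\log n)$, so $r(J)\ge nd/\log^9n$ for large $n$.
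It also gives
\[
W(U_t\cap U'_t)\le W(J)\le(1-\epsilon+o(1))\kappa r(J).
\]
Condition on the first run and apply Lemma \ref{lem:overlap}(b) with $D=U_{t_1}$.
This case contributes at most
\[
\sum_{j\ge nd/\log^9n}e^{(1-\epsilon+o(1))\kappa j}\,e^{-(1-o(1))\kappa j}=o(1).
\]

Therefore $M\le e^{O(n^2\rho_t^2)}+o(1)=e^{o(n\log n)}$, uniformly in $A$.
Apply Lemma \ref{lem:moment} with $j=\lceil\delta n\rceil$ and average over $A$.
This gives $\PP(\ov(\hat\pi)\ge\delta n)=o(1)$ for every estimator and every fixed $\delta>0$. \qed

\end{document}
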